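# On the Number of Distances Needed by Two-Sample Tests Based on Ball Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** With two samples of size $n$, the permutation test based on ball divergence detects a divergence of order $1/n$, and this rate is minimax optimal in every dimension $d$. That test uses all pairwise distances. In this article, we ask how many of them are needed. For the Euclidean distance, the answer has the exact order $n\{1+\log\min(d,n)\}$. So the optimal rate is free of the dimension, but its cost is not: it is of order $n$ in fixed dimension, and of order $n\log n$ when $d$ grows like a power of $n$. More generally, we find the minimax rate of separation for all sample sizes, dimensions and budgets of distances. The same result holds for the $\ell_p$ distance with integer $p$ and for the logarithmic dissimilarity. Our tests are valid in finite samples, need no permutations, and use only comparisons between distances. Our lower bound applies to all tests that choose their distances adaptively and see their exact values.

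## 1 Introduction

Suppose that we observe independent samples $X_1,\ldots,X_n\sim F$ and $Y_1,\ldots,Y_m\sim G$ in $\mathbb R^d$, and we want to test $H_0:F=G$. Many nonparametric tests that remain usable in high dimensions see the data only through inter-point distances (e.g., Friedman and Rafsky, 1979; Baringhaus and Franz, 2004). Pan et al. (2018) introduced the ball divergence $\Theta^2_\rho(F,G)$, which compares the masses that $F$ and $G$ give to random balls for a distance $\rho$. Banerjee and Ghosh (2022) showed that the smallest detectable divergence has the order
$$\lambda(n,m)=(1/\sqrt n+1/\sqrt m)^2$$
in every dimension, and that their permutation test attains this rate. To save computation, they kept only the balls whose center and boundary point come from the same sample. Their statistic still needs all $\binom N2$ distances, where $N=n+m$. The algorithm of Zhu et al. (2021) for the ball divergence also uses the full distance matrix.

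Cheaper tests have been studied mainly for kernel and energy statistics. Linear-time, block and incomplete statistics use fewer pairs at the price of a loss in power (Gretton et al., 2012; Zaremba et al., 2013; Ramdas et al., 2015; Schrab et al., 2022). Domingo-Enrich et al. (2023), Chatalic et al. (2025) and Choi et al. (2026) obtained optimal kernel tests in sub-quadratic time, under conditions on the kernel or on the distributions. Heller and Heller (2016) built consistent tests from the distances to a few centers. For the ball divergence, we know of no sub-quadratic test with the optimal rate, and of no lower bound on the number of distances beyond that implied by the sample size.

In this article, we show that the smallest divergence detectable from $Q$ Euclidean distances is
$$\epsilon^*\asymp\lambda(n,m)+\frac{1+\log\min\{d,Q\}}{Q},\tag{1}$$
with constants free of $n,m,d$ and $Q$. Nothing is assumed about $F$ and $G$. The lower bound holds for every generalized distance considered by Banerjee and Ghosh (2022). The upper bound comes from an entropy inequality valid for any dissimilarity.

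We borrow several ideas. Searching among many weak candidates and a few strong ones at geometrically spaced scales is Levin's investment strategy (see Goldreich, 2017). Our selection of a ball follows the bandit algorithm of de Heide et al. (2021), which adds new arms to the median elimination of Even-Dar et al. (2006). Testing a selected witness on held-out data is as in Kübler et al. (2022). Jamieson et al. (2016) and de Heide et al. (2021) also meet a logarithmic factor in their upper bounds, though not in their lower bounds.

Unlike the arms of a bandit, balls are tied together by geometry, and this produces the dependence on $d$ in (1). For the upper bound, we exploit the geometry through matrix completion by counting sign patterns, an idea of Srebro et al. (2004), combined with the difference estimator of survey sampling. For the lower bound, we construct distributions for which the geometry gives almost no help.

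In Section 2, we construct a test that needs $O(n\log n)$ distances in any dimension. In Section 3, we reduce its cost when the dimension is moderate. Section 4 gives the lower bound and the minimax rate, and Section 5 discusses what remains open. The proofs are collected in the Appendix.

## 2 A tournament test based on ball divergence

Let $\rho$ be a symmetric measurable dissimilarity on $\mathbb R^d$. Write $\mathbb B(u,v)=\{x:\rho(x,u)\le\rho(v,u)\}$, and put $\Delta(B)=F(B)-G(B)$ for a ball $B$. The ball divergence is
$$\Theta_\rho^2(F,G)=\mathbb E\,\Delta^2\{\mathbb B(X_1,X_2)\}+\mathbb E\,\Delta^2\{\mathbb B(Y_1,Y_2)\}.$$
A *comparison* tells us whether $x\in\mathbb B(u,v)$ for three observations $x,u,v$. It can be made using two distances. Throughout, $n_0=\min\{n,m\}$ and $L(x)=1+\log x$.

A divergence of size $\epsilon$ may arise because most balls have $\Delta^2\approx\epsilon$, or because a small proportion $\pi$ of them have $\Delta^2\approx\epsilon/\pi$. In the first case, we should examine a few balls carefully. In the second, we should examine many balls briefly. The following test does this for all $\pi$ at once.

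Let $k=2^J$ with $J\ge0$ and $7k\le n_0$. Below, "new" observations are those not used before. For $j=J,J-1,\ldots,0$, round $j$ has three steps.

- Form $2^j$ balls from pairs of new $X$'s and $2^j$ balls from pairs of new $Y$'s. These *entrants*, together with the survivors of the preceding round, are the *contestants*.
- Take $t_j=k/2^j$ new observations from each sample. The *score* $\hat\Delta(B)$ of a contestant $B$ is the proportion of these $X$'s in $B$ minus the proportion of these $Y$'s in $B$.
- Keep the $2^j$ contestants with the largest absolute scores, breaking ties in any fixed way.

One ball survives round $0$. We score it on $k$ new observations from each sample, and reject $H_0$ if the absolute score exceeds $\sqrt{\log(2/\alpha)/k}$. In all, fewer than $4k+2k+k$ observations are taken from each sample.

**Theorem 2.1.** *For any $\rho$ and $d$, the tournament test makes at most $10k(J+1)$ comparisons. If $\Theta^2_\rho(F,G)=0$, it rejects with probability at most $\alpha$. For every $\kappa\ge4\sqrt{\log(2/\alpha)}$, its type II error is at most*
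$$\exp\{2-k\,\Theta_\rho^2(F,G)/\kappa^2\}+47/\kappa.\tag{2}$$

The test does not depend on $\kappa$. Taking $k$ as large as possible and $\kappa=(k\Theta^2_\rho)^{1/4}$, we see that it is consistent whenever $\Theta^2_\rho(F,G)/\lambda(n,m)\to\infty$. This is the condition in Theorems 4.3 and 4.4 of Banerjee and Ghosh (2022). Apart from its $O(n_0\log n_0)$ distances, the test needs only $O(n_0\log n_0)$ elementary operations.

## 3 Cost of the test in moderate dimensions

Each round of the tournament reads a binary matrix with up to $8k$ entries, which records which observations lie in which balls. When both sides of this matrix are much larger than $d$, the geometry allows relatively few such matrices, so most entries can be predicted from a small sample of them. Prediction alone is not enough, since the one useful ball may be among the badly predicted rows. The next lemma corrects the prediction for every row.

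**Lemma 3.1.** *Let $\mathcal M$ be a known set of $a\times b$ binary matrices, and let $\sigma\in\{-1,1\}^b$ be known. Suppose that $\theta^3ab\ge1+\log|\mathcal M|$ and $\theta^2b\ge1$. There is a randomized procedure that, for any unknown $Z\in\mathcal M$, reads at most $5\theta ab$ entries of $Z$ in expectation and returns estimates $\tilde z_i$ of $z_i=b^{-1}\sum_l\sigma_lZ_{il}$ such that*
$$\mathbb E(\tilde z_i-z_i)^2\le80/b\qquad(i=1,\ldots,a).$$

Let $\mathcal N_\rho(w)$ be the number of $w\times w$ matrices of the form $\big(\mathbf 1\{x_l\in\mathbb B(u_i,v_i)\}\big)_{i,l}$ with $u_i,v_i,x_l\in\mathbb R^d$. Define
$$\theta_\rho(w)=\Big\{\frac{w+\log\mathcal N_\rho(w)}{w^2}\Big\}^{1/3},\qquad \mathcal E_\rho(x)=\sum_{0\le i\le\log_2x}\theta_\rho(2^i).$$
The *modified tournament test* estimates the scores of round $j$ by Lemma 3.1, with $\theta=\theta_\rho(2^{\min\{j,J-j\}})$. Its final step is unchanged.

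**Theorem 3.1.** *For any $\rho$, $F$ and $G$, the modified test makes at most $82k\,\mathcal E_\rho(k)$ comparisons in expectation. It has the level property of Theorem 2.1, and it satisfies (2) with $47$ replaced by $1114$.*

To bound $\mathcal E_\rho$, we use the following assumption on a family of dissimilarities, one for each dimension.

**(A)** There is a constant $c\ge1$ such that, for every $d$, the indicator $\mathbf 1\{x\in\mathbb B(u,v)\}$ is determined by the signs of at most $K_d$ polynomials in $(x,u,v)$, each of degree at most $K_d$, where $\log K_d\le cd^c$.

**Lemma 3.2.**

*(a) For every $\rho$, we have $\mathcal E_\rho(x)\le CL(x)$ with an absolute constant $C$.*

*(b) Under (A), we have $\mathcal E_\rho(x)\le CL(\min\{d,x\})$, where $C$ depends only on $c$.*

*(c) If the balls of $\rho$ have Vapnik–Chervonenkis (VC) dimension $v<\infty$, then $\mathcal E_\rho(x)\le C$, where $C$ depends only on $v$.*

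Banerjee and Ghosh (2022) worked with the generalized distances of Sarkar and Ghosh (2018),
$$\varphi_{h,\psi}(x,y)=h\Big\{\frac1d\sum_{q=1}^d\psi(|x_q-y_q|^2)\Big\}.$$
We take $h$ and $\psi$ to be continuous and strictly increasing, with $h(0)=\psi(0)=0$. Their four choices were the $\ell_2$ and $\ell_1$ distances, $\psi(t)=\log(1+t)$, and $\psi(t)=1-e^{-t/2}$.

Assumption (A) holds for the $\ell_p$ distance with any integer $p\ge1$. Here one uses the $2d$ differences $x_q-u_q$ and $v_q-u_q$, along with the $4^d$ polynomials $\sum_q\pm(x_q-u_q)^p-\sum_q\pm(v_q-u_q)^p$. For $\psi(t)=\log(1+t)$, it holds with the single polynomial
$$\prod_q\{1+(x_q-u_q)^2\}-\prod_q\{1+(v_q-u_q)^2\}.$$
For $\psi(t)=1-e^{-t/2}$, and for $\ell_p$ with real $p$, the balls are definable in the real exponential field. Such families have finite VC dimension (Laskowski, 1992; Wilkie, 1996), so Lemma 3.2(c) applies for each fixed $d$.

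**Remark 1.** Lemma 3.1 involves a search over $\mathcal M$, and we do not claim that this search is fast. For the Euclidean distance, it can be avoided by using the values of the distances. The rounds with $d+1\le2^j\le k/(d+1)$ involve at most $10k/(d+1)$ centers and scoring observations. Process these points in turn, and obtain the distances from each to an affine basis of the earlier ones. These at most $d+1$ numbers determine its projection on the affine hull and its distance from that hull, and hence its distances to all earlier points. The radii cost fewer than $4k$ distances, and only $O(L(d))$ rounds remain. So the test of Section 2 can be run exactly, with $O(kL(d))$ distances and polynomially many arithmetic operations.

## 4 Minimax rate optimality under a budget of distances

A *test with budget $Q$* knows $\rho$, $d$ and the sample labels. It selects at most $Q$ pairs of distinct observations, one after another, and is told the exact distance for each pair. Its selections and its decision may depend on earlier answers and on independent randomization. It has no other access to the data, and its computation is unrestricted.

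Fix $\alpha,\zeta>0$ with $\alpha+\zeta<1$, and let $\mathcal F(\epsilon)=\{(F,G):\Theta^2_\rho(F,G)>\epsilon\}$. Define $\epsilon^*=\epsilon^*_\rho(n,m,d,Q)$ as the infimum of all $\epsilon$ for which some level $\alpha$ test of $F=G$ with budget $Q$ has type II error at most $\zeta$ throughout $\mathcal F(\epsilon)$.

### 4.1 The minimax rate of separation

We begin with the lower bound.

**Theorem 4.1.** *There is a constant $c_0(\alpha,\zeta)>0$ such that, for every $\rho=\varphi_{h,\psi}$ and all $n,m,d,Q\ge1$,*
$$\epsilon^*\ge c_0(\alpha,\zeta)\Big\{\lambda(n,m)+\frac{L(\min\{d,Q\})}{Q}\Big\}.$$

The proof hides random signs in binary vectors so that, on average, a distance reveals only a bounded number of them, however the pairs are chosen. The signs can be biased at about $\log\min\{d,Q\}$ scales that give the same lower bound on the divergence. A martingale inequality shows that the costs of detecting these scales add up.

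Theorem 3.1 leads to the following upper bound.

**Theorem 4.2.** *There is a constant $C_0(\alpha,\zeta)$ such that, for every $\rho$ and all $n,m,d,Q\ge1$,*
$$\epsilon^*\le C_0(\alpha,\zeta)\Big\{\lambda(n,m)+\frac{\mathcal E_\rho(Q)}{Q}\Big\}.$$
*This bound is achieved by a test that uses only comparisons.*

Combining the two bounds, we get our main result.

**Theorem 4.3.** *Let $\rho=\varphi_{h,\psi}$, and suppose that one of the following holds.*

*(a) Assumption (A) is satisfied, as it is for the $\ell_2$, $\ell_1$ and logarithmic distances.*

*(b) $d\ge n_0^\beta$ for a fixed $\beta>0$.*

*(c) The dimension is fixed, and the balls have finite VC dimension $v$.*

*Then (1) holds, with constants depending only on $\alpha$, $\zeta$ and, respectively, on $c$, $\beta$ or $v$. In particular, a budget of order $n_0L(\min\{d,n_0\})$ is necessary and sufficient for $\epsilon^*=O(\lambda(n,m))$.*

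Since the upper bound uses only comparisons, the same orders hold when we count comparisons instead of distances. Note also that the required budget depends only on the smaller sample size.

### 4.2 Performance of balanced designs

The tournament treats the observations very unequally: a few centers are used many times, while most are used only a few times. Block statistics, in contrast, fix the pairs in advance and spread them evenly. In high dimensions, no such design attains the optimal rate at nearly linear cost.

**Proposition 4.1.** *Let $\rho=\varphi_{h,\psi}$ and $d\ge2N^2$. Suppose that a level $\alpha$ test selects its pairs before seeing any distance, and that each observation belongs to at most $r$ pairs, where $r\ge1$. If its type II error is at most $\zeta$ on $\mathcal F(\epsilon)$, then*
$$\epsilon\ge\frac{1-\alpha-\zeta}{144\,r\sqrt N}.$$

Thus, for $n=m$, a fixed design that uses all observations equally often needs at least order $n^{3/2}$ distances to attain the rate $1/n$, whatever statistic is computed from them.

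## 5 Concluding remarks

We have shown that the minimax rate for the ball divergence can be attained from a vanishing fraction of the distance matrix, and we have found how the required number of entries depends on the dimension. The results concern orders of magnitude. The constants have not been optimized, and we have not carried out a numerical study. Because the tournament splits the samples, we do not propose it for very small samples, where the full permutation test is cheap anyway.

Two questions remain open. For $\psi(t)=1-e^{-t/2}$, Theorem 4.3 covers fixed $d$ and $d\ge n_0^\beta$, but our bounds do not match when $d$ grows more slowly than every power of $n_0$. Also, we do not know whether the saving of Section 3 can be obtained in polynomial time from comparisons alone.

## References

Banerjee, B. and Ghosh, A. K. (2022). On high dimensional behaviour of some two-sample tests based on ball divergence. arXiv:2212.08566.

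Baringhaus, L. and Franz, C. (2004). On a new multivariate two-sample test. *J. Multivariate Anal.*, 88, 190–206.

Chatalic, A., Letizia, M., Schreuder, N. and Rosasco, L. (2025). A scalable Nyström-based kernel two-sample test with permutations. arXiv:2502.13570.

Choi, I., Pandey, S. and Sarkar, P. (2026). Minimax-optimal kernel two-sample testing in sub-quadratic time. arXiv:2612.05470.

de Heide, R., Cheshire, J., Ménard, P. and Carpentier, A. (2021). Bandits with many optimal arms. *NeurIPS*.

Domingo-Enrich, C., Dwivedi, R. and Mackey, L. (2023). Compress then test: powerful kernel testing in near-linear time. *AISTATS*.

Even-Dar, E., Mannor, S. and Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *J. Mach. Learn. Res.*, 7, 1079–1105.

Friedman, J. H. and Rafsky, L. C. (1979). Multivariate generalizations of the Wald–Wolfowitz and Smirnov two-sample tests. *Ann. Statist.*, 7, 697–717.

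Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.*, 18, 131–148.

Goldreich, O. (2017). *Introduction to Property Testing*. Cambridge University Press.

Gretton, A., Borgwardt, K. M., Rasch, M. J., Schölkopf, B. and Smola, A. (2012). A kernel two-sample test. *J. Mach. Learn. Res.*, 13, 723–773.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A*, 69, 217–232.

Heller, R. and Heller, Y. (2016). Multivariate tests of association based on univariate tests. *NeurIPS*.

Jamieson, K., Haas, D. and Recht, B. (2016). On the detection of mixture distributions with applications to the most biased coin problem. arXiv:1603.08037.

Kübler, J. M., Jitkrittum, W., Schölkopf, B. and Muandet, K. (2022). A witness two-sample test. *AISTATS*.

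Laskowski, M. C. (1992). Vapnik–Chervonenkis classes of definable sets. *J. London Math. Soc.*, 45, 377–384.

Pan, W., Tian, Y., Wang, X. and Zhang, H. (2018). Ball divergence: nonparametric two sample test. *Ann. Statist.*, 46, 1109–1137.

Ramdas, A., Reddi, S. J., Póczos, B., Singh, A. and Wasserman, L. (2015). Adaptivity and computation-statistics tradeoffs for kernel and distance based high dimensional two sample testing. arXiv:1508.00655.

Sarkar, S. and Ghosh, A. K. (2018). On some high-dimensional two-sample tests based on averages of inter-point distances. *Stat*, 7, e187.

Schrab, A., Kim, I., Guedj, B. and Gretton, A. (2022). Efficient aggregated kernel tests using incomplete U-statistics. *NeurIPS*.

Srebro, N., Alon, N. and Jaakkola, T. (2004). Generalization error bounds for collaborative prediction with low-rank matrices. *NeurIPS*.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133, 167–178.

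Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 9, 1051–1094.

Zaremba, W., Gretton, A. and Blaschko, M. (2013). B-test: a non-parametric, low variance kernel two-sample test. *NeurIPS*.

Zhu, J., Pan, W., Zheng, W. and Wang, X. (2021). Ball: an R package for detecting distribution difference and association in metric spaces. *J. Stat. Softw.*, 97(6).

## Appendix: Proofs and mathematical details

**Lemma A.1.** *Run the tournament with arbitrary scores that are independent of the observations used in the final step. Suppose that, given the entrants of all rounds and everything done before round $j$, each score in round $j$ estimates $\Delta(B)$ with mean squared error at most $V/t_j$. Then the level statement of Theorem 2.1 holds, and (2) holds with $47$ replaced by $62\sqrt V+3$.*

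**Proof.** Given the winning ball $\hat B$, its final score is a sum of $2k$ independent terms, each with range of length $1/k$. It has mean $\Delta(\hat B)$ and variance at most $1/(2k)$. If $\Theta^2_\rho=0$, every entrant has $\Delta=0$ almost surely. Hoeffding's inequality then bounds the rejection probability by $2\exp\{-\log(2/\alpha)\}=\alpha$.

For the power, call an entrant $B$ of round $j$ *strong* if $y(B):=k\Delta^2(B)/\kappa^2\ge2^j$. Since $\kappa\ge1$, we have $0\le y(B)\le2^J$, and hence
$$\sum_{j=0}^J2^j\,\mathbf 1\{y(B)\ge2^j\}\ge y(B)-1.$$
Taking expectations for the two kinds of balls, we find that the expected number of strong entrants is at least $k\Theta^2_\rho/\kappa^2-2$. The entrants are independent, so the probability that none is strong is at most $\exp(2-k\Theta^2_\rho/\kappa^2)$.

Now condition on all entrants, and suppose that round $j$ has a strong one. Let $m_i$ be the largest $|\Delta|$ among the contestants of round $i$, and let $m_i-W_i$ be the largest among its survivors. For $x>0$, call a contestant *inaccurate* if its score differs from its $\Delta$ by at least $x$.

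Fix a contestant attaining $m_i$. Suppose that it is accurate, and that fewer than $2^i$ contestants are inaccurate. If it survives, then $W_i=0$. Otherwise, all $2^i$ survivors have absolute scores above $m_i-x$, and one of them is accurate, so that $W_i<2x$. There are at most $2^{i+2}$ contestants. Therefore, by the inequalities of Chebyshev and Markov,
$$\mathbb P(W_i>2x)\le\frac{V}{t_ix^2}+\frac{4V}{t_ix^2}.$$
Integration gives $\mathbb EW_i\le4\sqrt{5V/t_i}$, and so
$$\mathbb E\sum_{i\le j}W_i\le31\sqrt{V2^j/k}.$$
We have $|\Delta(\hat B)|\ge\kappa\sqrt{2^j/k}-\sum_{i\le j}W_i$. Hence $|\Delta(\hat B)|\ge\kappa/(2\sqrt k)$, except with probability at most $62\sqrt V/\kappa$.

The cut-off is at most $\kappa/(4\sqrt k)$. So, for such a winner, acceptance requires an error of at least $\kappa/(4\sqrt k)$ in the final score. By Markov's inequality, this has probability at most $3/\kappa$. ∎

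**Proof of Theorem 2.1.** Each round makes at most $2^{j+2}\cdot2t_j=8k$ comparisons, and the final step makes $2k$. The scores use new observations, so they are conditionally unbiased with variance at most $1/(2t_j)$. Apply Lemma A.1 with $V=1/2$. ∎

**Proof of Lemma 3.1.** If $\theta\ge1$, read the whole matrix. Otherwise, proceed in two steps, noting that $\theta b\ge\sqrt b\ge1$.

First, read $S=\lceil\theta ab\rceil$ entries, chosen independently and uniformly. Select any $\hat Z\in\mathcal M$ that agrees with them. Let $p_i$ be the proportion of row $i$ in which $\hat Z$ and $Z$ differ, and let $\bar p$ be the average of the $p_i$. A union bound gives $\mathbb P(\bar p>x)\le|\mathcal M|e^{-Sx}$. Hence
$$\mathbb E\bar p\le(1+\log|\mathcal M|)/S\le\theta^2.$$

Next, in each row $i$, read $s=\lceil\theta b\rceil$ entries at independent uniform positions $l_1,\ldots,l_s$. Let $D_i$ be the number of these that disagree with $\hat Z$. If $D_i>\theta s$, read the whole row and return $z_i$. Otherwise, return
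$$z_i'=\frac1b\sum_{l=1}^b\sigma_l\hat Z_{il}+\frac1s\sum_{q=1}^s\sigma_{l_q}(Z_{il_q}-\hat Z_{il_q}).$$
Given the first step, row $i$ is read in full with probability at most $p_i/\theta$. So the expected number of entries read is at most
$$S+as+ab\,\mathbb E\bar p/\theta\le5\theta ab.$$

For the error, condition again on the first step. We have $\tilde z_i-z_i=(z_i'-z_i)\mathbf 1\{D_i\le\theta s\}$, where $z_i'$ has mean $z_i$ and variance at most $p_i/s$. If $p_i\le2\theta$, the mean squared error is therefore at most $2/b$.

If $p_i>2\theta$, Chernoff's inequality gives $\mathbb P(D_i\le\theta s)\le e^{-p_is/8}$. On that event, $|z_i'-z_i|\le\theta+p_i\le3p_i/2$. The mean squared error is then at most
$$\tfrac94\,p_i^2e^{-p_is/8}\le\tfrac94\Big(\frac{16}{es}\Big)^2\le\frac{80}{s^2}\le\frac{80}b.\qquad∎$$

**Proof of Theorem 3.1.** In round $j$, let $Z$ be the incidence matrix of the $a\in\{2^{j+1},2^{j+2}\}$ contestants and the $b=2t_j$ scoring observations. Let $\mathcal M$ be the set of all possible incidence matrices of this size. Put $\sigma_l=1$ for the $X$'s and $\sigma_l=-1$ for the $Y$'s. The exact scores are $2z_i$, and the modified test uses $2\tilde z_i$.

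The number $w=2^{\min\{j,J-j\}}$ divides both $a$ and $b$. Cutting a matrix into $w\times w$ blocks gives
$$\log|\mathcal M|\le(ab/w^2)\log\mathcal N_\rho(w).$$
So $\theta=\theta_\rho(w)$ satisfies $\theta^3ab\ge1+\log|\mathcal M|$. It also satisfies $\theta^2b\ge w^{-2/3}b\ge1$, and Lemma 3.1 applies.

As $ab\le8k$, the round costs at most $40k\,\theta_\rho(w)$ comparisons in expectation. Each value of $w$ occurs at most twice, and $\mathcal E_\rho(k)\ge1$. Adding the $2k$ final comparisons gives the stated cost.

The mean squared error of a score is at most $2\cdot4\cdot80/(2t_j)+2/(2t_j)=321/t_j$. Apply Lemma A.1 with $V=321$. ∎

**Proof of Lemma 3.2.** (a) Since $\mathcal N_\rho(w)\le2^{w^2}$, we have $\theta_\rho(w)\le2^{1/3}$. The sum defining $\mathcal E_\rho(x)$ has at most $1+\log_2x$ terms.

(b) We use the theorem of Warren (1968) in the form given by Goldberg and Jerrum (1995): if $s\ge\ell$, then $s$ polynomials of degree at most $K$ in $\ell$ real variables have at most $(8eKs/\ell)^\ell$ sign vectors in $\{-,0,+\}^s$.

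An incidence matrix is determined by the signs of at most $K_dw^2$ polynomials in $\ell=3dw$ variables. Repeat some of them so that $s=3dK_dw^2$. Then
$$\mathcal N_\rho(w)\le(8eK_d^2w)^{3dw}.$$
It follows that $\theta^3_\rho(2^i)\le B2^{-i/2}$ with $B=C'd^{c+1}$, where $C'\ge1$ depends only on $c$. The terms with $i\ge2\log_2B$ have a bounded sum. There are $O(L(d))$ other terms, each at most $2^{1/3}$. Together with (a), this proves (b).

(c) By Haussler (1995), a subset of $\{0,1\}^w$ with VC dimension at most $v$ can be covered by $P=\lfloor e(v+1)(2e/\tau)^v\rfloor$ Hamming balls of radius $\tau w$, for $0<\tau\le1$. Apply this to the rows of an incidence matrix. The matrix is specified by the $P$ centers and, for each row, a center and at most $\tau w$ positions. Hence
$$\mathcal N_\rho(w)\le2^{wP}\{P(w+1)^{\tau w}\}^w.$$
Taking $\tau=w^{-1/(v+1)}$ gives $\theta^3_\rho(w)\le C_vw^{-1/(v+1)}L(w)$. So $\sum_i\theta_\rho(2^i)$ is bounded in terms of $v$. ∎

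For the lower bounds, consider an array of independent signs $\xi_{ai}\in\{-1,1\}$, for $a\le n$ and $i\le M$, with $\mathbb E\xi_{ai}=\mu_i$. A *reader* has side information that is independent of the array and whose law does not depend on $\mu$. It reads distinct entries one at a time. It chooses the next entry, or stops, using the side information and the values already read.

Its *record* consists of the side information and these values. Let $T_i$ be the number of entries read with second index $i$. Let $P_0$ be the law of the record when $\mu=0$, with expectation $\mathbb E_0$. For fixed $\mu$, the likelihood ratio of the record with respect to $P_0$ is the product of $1+\mu_i\xi_{ai}$ over the entries read.

**Lemma A.2.** *Let $\eta>0$ and $R\ge1$ satisfy $2^R\eta\le1/2$. Put $\pi_j=4^{-j}$ and $\eta_j=2^j\eta$. Let $P_j$ be the law of the record when the $\mu_i$ are independent, equal to $\eta_j$ with probability $\pi_j$ and to $0$ otherwise. Then*
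$$\sum_{j=1}^RKL(P_0,P_j)\le35\,\eta^2\sum_{i=1}^M\mathbb E_0T_i.$$

**Proof.** Let $\Lambda_{ij}$ be the product of $1+\eta_j\xi_{ai}$, and $S_i$ the sum of $\xi_{ai}$, over the entries read with second index $i$. Under $P_0$, each new entry is a fair sign given the past. So the running values of $\Lambda_{ij}$ and $S_i$ are martingales over a finite horizon, and
$$\mathbb E_0\Lambda_{ij}=1,\qquad \mathbb E_0S_i^2=\mathbb E_0T_i,$$
$$-\mathbb E_0\log\Lambda_{ij}=-\tfrac12\log(1-\eta_j^2)\,\mathbb E_0T_i\le\eta_j^2\,\mathbb E_0T_i.\tag{3}$$

We have $dP_j/dP_0=\prod_i\{1+\pi_j(\Lambda_{ij}-1)\}$. With $\phi(x)=x-\log(1+x)\ge0$, this gives
$$KL(P_0,P_j)=\sum_i\mathbb E_0\,\phi\{\pi_j(\Lambda_{ij}-1)\}.$$
Now $\phi(x)\le x^2$ for $x\ge-1/2$, $\phi(x)\ge x^2/4$ for $-1<x\le1$, and $\phi(x)\le x$ for $x\ge0$. Hence, for every $\Lambda>0$,
$$\phi\{\pi_j(\Lambda-1)\}\le4\pi_j^2\,\phi(\Lambda-1)+\pi_j\Lambda\,\mathbf 1\{\Lambda>2\}.\tag{4}$$

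Put $\Lambda=\Lambda_{ij}$. By (3), the first term on the right has expectation at most $4\pi_j\eta^2\,\mathbb E_0T_i$. The sum of these bounds over $j$ is at most $\frac43\eta^2\,\mathbb E_0T_i$.

For the second term, stop the running product when it first exceeds $2$. Its value at that time is at most $3$. Since $1+x\le e^x$, the running sum then exceeds $(\log2)/\eta_j$. Writing $S_i^*\ge0$ for the maximum of the running sum, optional stopping gives
$$\mathbb E_0\big[\Lambda_{ij}\mathbf 1\{\Lambda_{ij}>2\}\big]\le3P_0(\eta_jS_i^*>\log2)=3P_0\Big\{\pi_j<\Big(\frac{\eta S_i^*}{\log2}\Big)^2\Big\}.$$
The sum of those $\pi_j$ that are smaller than a number $y$ is at most $4y/3$. Also, Doob's inequality gives $\mathbb E_0S_i^{*2}\le4\,\mathbb E_0T_i$. So the expectations of the second term in (4) sum over $j$ to at most
$$\frac{4\eta^2}{(\log2)^2}\,\mathbb E_0S_i^{*2}\le\frac{16\eta^2}{(\log2)^2}\,\mathbb E_0T_i.$$
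Since $4/3+16/(\log2)^2<35$, the lemma follows. ∎

**Lemma A.3.** *Let $\rho=\varphi_{h,\psi}$, $M\ge2$ and $d\ge2M^2$. There are distributions $F_\mu$ on $\{0,1\}^d$, indexed by $\mu\in[-1,1]^M$, with the following properties.*

*(a) $\Theta^2_\rho(F_\mu,F_0)\ge\|\mu\|^2/(128M)$.*

*(b) On samples from $(F_\mu,F_0)$, any test with budget $Q$ can be simulated exactly by a reader that does not know $\mu$ and satisfies $\sum_i\mathbb E_0T_i\le9Q$.*

**Proof.** Index $2M^2$ coordinates by the triples $(g,i,s)$ with $g,i\in\{1,\ldots,M\}$ and $s=\pm1$. Set the other coordinates to zero. We use two kinds of vectors.

- The *probe* $\mathbf p_i$ is the indicator of $\{(g,i,1):g\le M\}$.
- The *carrier* $\mathbf c(g,\xi)$, with block $g$ and signs $\xi\in\{-1,1\}^M$, is the indicator of $\{(g,i,\xi_i):i\le M\}$.

Each of these vectors has $M$ ones. So the distance $\rho$ between two of them is a strictly decreasing function of their inner product. These inner products are
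$$\begin{aligned}\langle\mathbf p_i,\mathbf p_{i'}\rangle&=M\,\mathbf 1\{i=i'\},\\ \langle\mathbf p_i,\mathbf c(g,\xi)\rangle&=\mathbf 1\{\xi_i=1\},\\ \langle\mathbf c(g,\xi),\mathbf c(g',\xi')\rangle&=\mathbf 1\{g=g'\}\,\#\{i:\xi_i=\xi_i'\}.\end{aligned}\tag{5}$$
To draw from $F_\mu$, choose a *type* uniformly from the $M$ probes and the $M$ blocks. Independently, draw $\xi$ with independent signs of means $\mu_1,\ldots,\mu_M$. Return $\mathbf p_i$ if the type is probe $i$, and $\mathbf c(g,\xi)$ if it is block $g$.

(a) Consider two independent draws from $F_0$. With probability $1/(8M)$, the first is $\mathbf p_i$ and the second is a carrier with $\xi_i=1$. By (5), the ball that they form contains $\mathbf p_i$, the carriers with $i$th sign equal to $1$, and no other probe or carrier. So it has $\Delta=\mu_i/4$. Summing $\mu_i^2/(16\cdot8M)$ over $i$ proves (a).

(b) Let the array consist of the sign vectors of the $X$'s. Let the side information consist of the randomization of the test, the types of all observations, and the sign vectors of the $Y$'s. The reader answers the requests of the test using (5), reading a sign only if it does not already know it.

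For a probe and a carrier, it needs one sign. For two carriers in the same block, it reads all signs of both, and we then call both carriers *exposed*. Other requests need no signs. Thus $\sum_iT_i\le Q+MU$, where $U$ is the final number of exposed carriers. It remains to show that $\mathbb E_0U\le8Q/M$.

Condition on the randomization, on all sign vectors, on which observations are carriers, and on the identities of the probes. The blocks of the carriers are then independent and uniform. The course of the test is determined by its *history*, by which we mean the successive indicators of whether two requested carriers share a block.

Call a carrier *fresh* if it is not yet exposed and has appeared in at most $M/2$ requests. Given the history and the blocks of all other carriers, the block of a fresh carrier is uniform on the blocks not occupied by its earlier partners. There are at least $M/2$ of these. So a request involving a fresh carrier finds a shared block with conditional probability at most $2/M$.

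Such a request exposes at most two carriers. Hence the expected number of carriers exposed while fresh is at most $4Q/M$. Every other exposed carrier appears in more than $M/2$ requests, and there are at most $4Q/M$ of those. ∎

**Remark 2.** Ties among the distances are not essential here. Append an independent Uniform$(0,1)$ coordinate to every observation, and include it in the side information. The distances then have continuous distributions, and (b) is unchanged. The ball in (a) now has $\Delta=W\mu_i/4$ with $W$ uniform on $(0,1)$, so (a) holds with $384$ in place of $128$.

**Proof of Theorem 4.1.** Put $\gamma=1-\alpha-\zeta$. Consider a level $\alpha$ test with budget $Q$ whose type II error is at most $\zeta$ on $\mathcal F(\epsilon)$.

*Step 1.* Suppose that $\epsilon\le1/36$, and put $\eta=3\sqrt\epsilon$. Let $G$ be uniform on two distinct points, and let $F$ give them the masses $(1\pm\eta)/2$. The balls of radius zero show that $\Theta^2_\rho(F,G)\ge\eta^2/8>\epsilon$.

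The test involves at most $\min\{n,2Q\}$ of the $X$'s, and each of them is a single sign. As in (3), the Kullback–Leibler divergence between the records under $(G,G)$ and $(F,G)$ is at most $\eta^2\min\{n,2Q\}$. By Pinsker's inequality, it is at least $2\gamma^2$. The same argument applies with the samples exchanged. So, whether or not $\epsilon\le1/36$,
$$\epsilon\ge c_1/\min\{n,m,Q\}\tag{6}$$
for some $c_1=c_1(\gamma)>0$.

*Step 2.* Let $z=\min\{d,Q\}$. We show that $\epsilon\ge c_2L(z)/Q$ for some $c_2=c_2(\gamma)>0$. By (6), we may assume that $z$ exceeds a constant depending on $\gamma$. Since $L(Q)\le2\sqrt Q$, we may also assume that $\epsilon\le Q^{-1/2}$. Set
$$R=\lfloor\tfrac18\log_2z\rfloor,\qquad M=\lceil8\cdot4^R/\gamma\rceil,\qquad\eta=16\sqrt\epsilon.$$
For large $z$, we have $2M^2\le162\sqrt z/\gamma^2\le d$ and $2^R\eta\le16z^{-1/8}\le1/2$. So Lemmas A.2 and A.3 apply.

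Under the $j$th prior of Lemma A.2, the number of nonzero $\mu_i$ is binomial with mean $M\pi_j$. By Chebyshev's inequality, it exceeds $M\pi_j/2$ with probability at least $1-4/(M\pi_j)\ge1-\gamma/2$. On this event, $\|\mu\|^2/M>\eta^2/2=128\epsilon$, and so $(F_\mu,F_0)\in\mathcal F(\epsilon)$.

The test therefore rejects with probability at least $1-\zeta-\gamma/2$ under $P_j$, and at most $\alpha$ under $P_0$. Pinsker's inequality gives $KL(P_0,P_j)\ge\gamma^2/2$ for each $j\le R$. Summing over $j$, we get
$$R\gamma^2/2\le35\cdot256\,\epsilon\cdot9Q.$$
This proves Step 2. Since $\lambda(n,m)\le4/n_0$, the theorem follows from the two steps. ∎

**Proof of Theorem 4.2.** Define
$$\kappa=\max\{4\sqrt{\log(2/\alpha)},\,3342/\zeta\},\qquad C_1=\kappa^2\{2+\log(3/\zeta)\},$$
$$k_0=\min\Big\{\frac{n_0}7,\ \frac{\zeta Q}{492\,\mathcal E_\rho(Q)}\Big\}.$$
As $\lambda(n,m)\ge1/n_0$, it is enough to show that $\epsilon^*\le2C_1/k_0$. This is trivial if $k_0<1$, because $\Theta_\rho^2\le2$.

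Otherwise, let $k$ be the largest power of two not exceeding $k_0$. Run the modified test, but stop and accept $H_0$ if it would need more than $Q$ distances. This does not increase the level.

By Theorem 3.1, the unstopped test needs at most $164k\,\mathcal E_\rho(Q)\le\zeta Q/3$ distances in expectation. So it is stopped with probability at most $\zeta/3$. If $\Theta_\rho^2>C_1/k$, each of the two terms in its type II error bound is also at most $\zeta/3$. Hence $\epsilon^*\le C_1/k\le2C_1/k_0$. ∎

**Proof of Theorem 4.3.** In cases (a) and (c), relation (1) follows from Theorems 4.1 and 4.2 and Lemma 3.2. In case (b), use Lemma 3.2(a). If $Q\le n_0^2$, then $d\ge Q^{\beta/2}$, and so $L(Q)=O(L(\min\{d,Q\}))$. If $Q>n_0^2$, then $L(Q)/Q\le2/n_0\le2\lambda(n,m)$. So (1) holds in this case as well.

For $Q=\lceil n_0L(\min\{d,n_0\})\rceil\le n_0^2$, we have $L(\min\{d,Q\})\le2L(\min\{d,n_0\})$. Then (1) gives $\epsilon^*=O(\lambda(n,m))$.

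Conversely, suppose that $\epsilon^*\le K\lambda(n,m)$. Theorem 4.1 gives $Q\ge c_3n_0L(\min\{d,Q\})$ for some $c_3\in(0,1]$ depending on $K$, $\alpha$ and $\zeta$. In particular, $Q\ge c_3n_0$, so that
$$L(\min\{d,n_0\})\le L(1/c_3)\,L(\min\{d,Q\}).$$
Hence $Q$ is at least a constant multiple of $n_0L(\min\{d,n_0\})$. ∎

**Proof of Proposition 4.1.** Put $\gamma=1-\alpha-\zeta$ and $\eta=12\sqrt\epsilon$. We may assume that $\eta\le1$ and that no pair is selected twice. Use Lemma A.3 with $M=N$, and let the $\mu_i$ be independent and uniform on $\{-\eta,\eta\}$. Then $(F_\mu,F_0)\in\mathcal F(\epsilon)$ always. Write $P_*$ for the resulting law of the record.

Since the pairs are selected in advance, the set of entries read is determined by the side information. Given this information, the entries with different second indices are independent. The likelihood ratio for those with second index $i$ has second moment
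$$\tfrac12\{(1+\eta^2)^{T_i}+(1-\eta^2)^{T_i}\}\le\cosh(\eta^2T_i)\le\exp(\eta^4T_i^2/2)$$
under $P_0$. By Jensen's inequality, $KL(P_*,P_0)\le\frac12\eta^4\sum_i\mathbb ET_i^2$.

Let $B_i$ be the number of observations equal to $\mathbf p_i$, and let $H$ be the number of selected pairs whose members have the same type. Then $T_i\le rB_i+2H$. The variable $B_i$ is binomial with mean $1/2$, so $\mathbb EB_i^2\le3/4$.

Given the pairs, $H$ is a sum of at most $Nr/2$ pairwise independent indicators, each with mean $1/(2N)$. So $\mathbb EH^2\le r/4+r^2/16\le5r^2/16$. It follows that $\mathbb ET_i^2\le4r^2$.

Pinsker's inequality now gives $2\gamma^2\le2\eta^4Nr^2$, that is, $144\,\epsilon\ge\gamma/(r\sqrt N)$. ∎
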